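# ON MINIMAX THEOREMS FOR UNIONS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The minimax theorem of M. Sion [13] concerns a function $f(\mu,\nu)$ on a product $M\times N$ of compact convex sets, upper semi-continuous in $\mu$ and lower semi-continuous in $\nu$. If all the level sets $\{\mu: f(\mu,\nu)\ge c\}$ and $\{\nu: f(\mu,\nu)\le c\}$ are convex, then

$$\sup_{\mu\in M}\inf_{\nu\in N} f(\mu,\nu)=\inf_{\nu\in N}\sup_{\mu\in M} f(\mu,\nu).$$

The proof starts from a finite set $X\subset M$ containing an answer to every $\nu$, and a finite set $Y\subset N$ containing an answer to every $\mu$. Compactness supplies such sets. What convexity adds is that a single point will do.

We ask how many points are needed when the level sets, in *both* variables, are only unions of $r$ convex sets. Put

$$v_k=\sup_{|X|\le k}\ \inf_{\nu\in N}\ \max_{x\in X}f(x,\nu),\qquad v^k=\inf_{|Y|\le k}\ \sup_{\mu\in M}\ \min_{y\in Y}f(\mu,y).$$

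The inequality $v_k\ge v^k$ says that at any level, up to an arbitrarily small error, one of the two players has $k$ strategies which among them answer every strategy of the other. Let $K(d,r)$ be the least $k$ for which it holds for all such functions, semi-continuous as above, on compact convex sets $M,N\subset\mathbb R^d$. By Sion's theorem, $K(d,1)=1$.

Several earlier results bear on the question. If the level sets in $\nu$ are convex and $N$ has dimension $n$, Helly's theorem reduces $X$ to $n+1$ points. For convex payoffs this goes back to H. F. Bohnenblust, S. Karlin and L. S. Shapley [4]. A recent version by J. Kurtz [10] allows $N$ to be cut into convex regions fixed in advance. Unions of convex sets obey no Helly theorem. N. Alon and G. Kalai [2] showed, however, that if any $n+1$ members of a family of unions of $r$ compact convex sets in $\mathbb R^n$ meet, then the family is pierced by a number of points depending only on $n$ and $r$. It follows that $K(d,r)$ is finite, and we know of no better general estimate. Their argument uses weak $\varepsilon$-nets, which by a theorem of J. Matoušek [12] cannot in general have size polynomial in the dimension. On the line, T. Kaiser [8] obtained a piercing bound quadratic in $r$, and Kaiser and Y. Rabinovich [9] found, for separated intervals, an intersection condition of order $\log r$ under which $r$ points suffice.

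When the convex pieces come from fixed subdivisions of $M$ and $N$, the dimension plays no part (see 3.7). One might therefore expect a bound depending on $r$ alone. We show that there is none, even for $r=2$. On the product of two unit balls of $\mathbb R^{2k+1}$, the function

$$\Big|\sum\mu_i\nu_i\Big|-\Big|\sum\mu_i\nu_{i+1}\Big|+\varepsilon(\mu_0-\nu_0),$$

with indices running from $-k$ to $k$, has $v_k<0<v^k$ for small $\varepsilon>0$. On the other hand, we prove a minimax theorem in which the number of points is linear in the dimension and logarithmic in the number of pieces. Altogether, for $d\ge2$ and $r\ge2$,

$$\max\Big\{\frac d2,\ \frac d{36}\log_2\frac r{2d^3}\Big\}\ \le\ K(d,r)\ \le\ \big\lceil 2d\log_2(5r)\big\rceil .$$

Thus $K(d,r)$ has exact order $d$ for each fixed $r\ge 2$, and exact order $d\log r$ uniformly for $r\ge d^4$. In the remaining range the two bounds differ by a factor $O(\log d)$, which we have not removed.

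The upper bound combines von Neumann's theorem [14] with the sample compression argument of N. Littlestone and M. Warmuth (see [7]). A similar combination, with the Vapnik–Chervonenkis dimension in place of compression, is used for tournaments in [1]. That dimension is infinite already for convex sets in the plane. The lower bounds come from two explicit functions. The first is analysed by means of the resolvent of a shift and a lemma of T. Bang [3], the second by Dirichlet's box principle.

**2. Definitions and notation.** All functions are real valued, $M$ and $N$ are non-empty, and $k,l,m,n,r,s$ are positive integers.

2.1. A function $f$ on $M\times N$ is of *type* $(r,s)$ if, for every real $c$, each set $\{\mu: f(\mu,\nu)\ge c\}$ is a union of $r$ convex sets and each set $\{\nu: f(\mu,\nu)\le c\}$ is a union of $s$ convex sets. The pieces may be empty, may overlap, and may depend in any way on $c$ and on the other variable. Type $(1,1)$ means quasi-concave-convex.

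2.2. In particular, on a product of convex sets, $f$ is of type $(r,s)$ if each $f(\cdot,\nu)$ is a maximum of $r$ concave functions and each $f(\mu,\cdot)$ is a minimum of $s$ convex functions.

2.3. As in [13], *u.s.c.-l.s.c.* means separately upper semi-continuous in $\mu$ and lower semi-continuous in $\nu$.

2.4. The numbers $v_k$ and $v^l$ are those of §1, with $X$ and $Y$ non-empty. Thus $v_1=\sup\inf f$ and $v^1=\inf\sup f$. The sequence $v_k$ is non-decreasing and $v^l$ is non-increasing.

2.5. $K(d,r)$ is the least $k$ such that $v_k\ge v^k$ for every u.s.c.-l.s.c. function of type $(r,r)$ on a product of two compact convex subsets of $\mathbb R^d$. It is non-decreasing in $d$ and in $r$.

2.6. For $k>n$ we set

$$w(k,n,s)=\left[\binom kn s^n\right]^{-1/(k-n)}.$$

2.7. A *distribution* is a probability measure with finite support.

2.8. The lexicographically least point of a non-empty compact set $C\subset\mathbb R^n$ is written $\lambda(C)$.

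2.9. We write $|x|$ for the Euclidean norm of a vector, $|x|_\infty$ for its maximum norm, and $\|t\|$ for the distance from a real number $t$ to the nearest integer.

**3. Minimax theorems for functions of type $(r,s)$.** The main result here is Theorem 3.4. Lemma 3.1 is standard [11, §8.1], and 3.2 is a quantitative form of the fractional step in [2].

3.1. LEMMA. *Let $C_1,\dots,C_k$ be compact convex sets in $\mathbb R^n$ with a common point, and let $k\ge n$. Then there is a set $I$ of $n$ indices such that $\lambda(\bigcap_{i\in I}C_i)=\lambda(\bigcap_{i=1}^kC_i)$.*

*Proof.* Let $z=\lambda(\bigcap_{i=1}^k C_i)$, and let $D$ be the set of points that lexicographically precede $z$. The convex sets $D,C_1,\dots,C_k$ have no common point. By Helly's theorem, some $n+1$ of them have none. One of these is $D$, since every $C_i$ contains $z$. The others give $I$.

3.2. LEMMA. *Let $k>n$, and let $\mathfrak B$ be a finite non-empty family of subsets of $\mathbb R^n$, each a union of $s$ compact convex sets. Suppose that any $k$ or fewer members of $\mathfrak B$ have a common point. Then there is a distribution $q$ on $\bigcup\mathfrak B$ such that $q(B)\ge w(k,n,s)$ for all $B\in\mathfrak B$.*

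*Proof.* Fix a decomposition $B=B^1\cup\dots\cup B^s$ of each member into compact convex pieces. Let $Z$ be the finite set of all points $\lambda(C)$, where $C$ is a non-empty intersection of $n$ pieces, not necessarily distinct. Let $p$ be any distribution on $\mathfrak B$, and put

$$\beta=\max_{z\in Z}\ p\{B: z\in B\}.$$

Draw $B_1,\dots,B_k$ independently according to $p$. For a set $I$ of $n$ indices and labels $j=(j_i)_{i\in I}$ in $\{1,\dots,s\}$, let $E(I,j)$ be the event that $C=\bigcap_{i\in I}B_i^{j_i}$ is non-empty and $\lambda(C)\in B_i$ for all $i\notin I$. The set $C$ depends only on the $B_i$ with $i\in I$. Conditioning on these, we see that $E(I,j)$ has probability at most $\beta^{k-n}$.

The sets $B_1,\dots,B_k$ always have a common point. We can therefore select one piece of each so that the selected pieces have a common point. By 3.1, one of the events $E(I,j)$ occurs. Hence

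$$1\le\binom kn s^n\beta^{k-n},$$

that is, $\beta\ge w(k,n,s)$. Since $p$ was arbitrary, von Neumann's theorem, applied to the incidence matrix of $\mathfrak B$ and $Z$, yields the required distribution on $Z$.

3.3. LEMMA. *Let $M$ be a compact space, $N\subset\mathbb R^n$, and $f$ a function on $M\times N$, upper semi-continuous in $\mu$. Suppose that $k>n$, that $v_k<c$, and that each set $\{\nu:f(\mu,\nu)\le c\}$ is a union of $s$ convex sets. Then there is a distribution $q$ on $N$ such that*

$$q\{\nu:f(\mu,\nu)\le c\}\ge w(k,n,s)\quad\text{for all }\mu\in M .$$

*Proof.* The sets $G_\nu=\{\mu:f(\mu,\nu)<c\}$ are open. Since $v_k<c$, their Cartesian powers $G_\nu^k$ cover $M^k$. Choose a finite set $Y\subset N$ such that the $G_y^k$ with $y\in Y$ cover $M^k$.

For each $\mu$, write $\{\nu:f(\mu,\nu)\le c\}=C_1\cup\dots\cup C_s$ with the $C_j$ convex, and put

$$B(\mu)=\bigcup_{j=1}^s\operatorname{conv}(C_j\cap Y)\subset\{\nu:f(\mu,\nu)\le c\}.$$

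Only finitely many different sets $B(\mu)$ occur, and any $k$ or fewer of them share a point of $Y$. Now apply 3.2.

Exchanging the variables and changing the sign of $f$ gives the following.

3.3′. LEMMA. *Let $N$ be a compact space, $M\subset\mathbb R^m$, and $f$ a function on $M\times N$, lower semi-continuous in $\nu$. Suppose that $l>m$, that $v^l>c$, and that each set $\{\mu:f(\mu,\nu)\ge c\}$ is a union of $r$ convex sets. Then there is a distribution $p$ on $M$ such that*

$$p\{\mu:f(\mu,\nu)\ge c\}\ge w(l,m,r)\quad\text{for all }\nu\in N .$$

3.4. THEOREM. *Let $M\subset\mathbb R^m$, $N\subset\mathbb R^n$, and let $f$ be of type $(r,s)$ on $M\times N$. Suppose that $M$ is compact and $f$ is upper semi-continuous in $\mu$, or that $N$ is compact and $f$ is lower semi-continuous in $\nu$. If $k>n$, $l>m$ and*

$$w(k,n,s)+w(l,m,r)>1,$$

*then $v_k\ge v^l$.*

*Proof.* By symmetry we may assume the first alternative. Suppose $v_k<c<c'<v^l$. Take $q$ from 3.3, and let $N_0$ be its support.

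The set $N_0$ is finite, so it is compact and every function on it is continuous. Replacing $N$ by $N_0$ does not decrease $v^l$. Hence 3.3′ gives a distribution $p$ on $M$ such that

$$p\{\mu:f(\mu,\nu)\ge c'\}\ge w(l,m,r)\quad\text{for all }\nu\in N_0 .$$

Under the product distribution $p\times q$, the disjoint sets $\{f\le c\}$ and $\{f\ge c'\}$ have probabilities at least $w(k,n,s)$ and $w(l,m,r)$. The sum of these exceeds $1$, a contradiction.

3.5. COROLLARY. *Let $M$, $N$, $f$ be as in 3.4. If $k\ge2n\log_2(5s)$ and $l\ge 2m\log_2(5r)$, then $v_k\ge v^l$. In particular,*

$$K(d,r)\le\lceil 2d\log_2(5r)\rceil .$$

*Proof.* Clearly $k>n$. With $t=\sqrt2-1$ we have $\binom kn t^n\le(1+t)^k=2^{k/2}$ and $2/t<5$. Therefore

$$\binom kn(2s)^n<2^{k/2}(5s)^n\le2^k,$$

which says that $w(k,n,s)>1/2$. In the same way $w(l,m,r)>1/2$.

For $s=1$ and convex $M$, the set $X$ in the next statement can be taken to be a single point, by a theorem of K. Fan [6].

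3.6. COROLLARY. *Let $\succ$ be an asymmetric relation on a compact set $M\subset\mathbb R^n$. Suppose that each set $\{\mu:\nu\succ\mu\}$ is open in $M$ and each set $\{\nu:\nu\succ\mu\}$ is a union of $s$ convex sets. Then there is a set $X\subset M$ of at most $k=\lceil2n\log_2(5s)\rceil$ points such that no $\nu$ satisfies $\nu\succ x$ for all $x\in X$.*

*Proof.* Let $f(\mu,\nu)=0$ if $\nu\succ\mu$, and $f(\mu,\nu)=1$ otherwise. Then $f$ is upper semi-continuous in $\mu$. If there were no such $X$, we would have $v_k=0$. By 3.3 with $c=1/2$ and the estimate in 3.5, some distribution $q$ would satisfy $q\{\nu:\nu\succ\mu\}>1/2$ for all $\mu$. The disjoint events $\nu\succ\mu$ and $\mu\succ\nu$ would then both have probability greater than $1/2$ under $q\times q$.

3.7. REMARK. Suppose that $M$ and $N$ are each covered by $r$ compact convex subsets $M_i$, $N_j$, and that $f$ is quasi-concave-convex and u.s.c.-l.s.c. on every $M_i\times N_j$. Then $v_r\ge v^r$ in any dimension. Indeed, each $M_i\times N_j$ has a saddle point by Sion's theorem; let $c_{ij}$ be its value. Choosing one point of $M$ for each $j$ gives $v_r\ge\min_j\max_ic_{ij}$. Fixing a minimizing $j$ and choosing one point of $N_j$ for each $i$ gives $v^r\le\min_j\max_i c_{ij}$. The dependence on the dimension found below is thus caused by the movement of the pieces with the other variable.

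**4. Lower bounds for the number of points.** Theorem 4.4 shows that linear growth in the dimension is necessary for two pieces. Theorem 4.5 shows that the product $d\log r$ is necessary when there are many pieces.

4.1. LEMMA. (Bang). *For any unit vectors $u_0,\dots,u_h$ in a Euclidean space, there are signs $\sigma_j=\pm1$ such that $z=\sum\sigma_ju_j$ satisfies $|\langle z,u_j\rangle|\ge1$ for all $j$.*

*Proof.* Choose the signs so as to maximize $|z|$. Then

$$|z|^2\ge|z-2\sigma_ju_j|^2=|z|^2-4\sigma_j\langle z,u_j\rangle+4 .$$

4.2. LEMMA. *Let $T$ be a nilpotent operator on $\mathbb R^d$, $U$ a subspace of dimension $k$, and $x$ a vector with $T^kx\ne0$. Then $x\in(T-t)U$ for at most $k$ real numbers $t\ne0$.*

*Proof.* Suppose that this holds for distinct non-zero $t_0,\dots,t_k$. The operators $T-t_i$ are invertible, and the $k+1$ vectors $(T-t_i)^{-1}x$ lie in $U$. Hence $\sum c_i(T-t_i)^{-1}x=0$ with the $c_i$ not all zero. Applying $\prod_j(T-t_j)$, we get $P(T)x=0$, where

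$$P(z)=\sum_i c_i\prod_{j\ne i}(z-t_j).$$

This polynomial has degree at most $k$, and its values at the $t_i$ show that it is not zero. Write $P(z)=z^hQ(z)$ with $Q(0)\neq0$ and $h\le k$. Since $Q(T)$ is invertible, $T^hx=0$, contrary to hypothesis.

4.3. LEMMA. *Let $T$ be a nilpotent operator on $\mathbb R^d$, and $e$ a unit vector such that $T^kx\neq0$ whenever $\langle x,e\rangle\ne0$. Let $J$ be a set of $(k+1)^2$ non-zero real numbers. Then there are $\theta,\eta>0$ with the following property. For every set $X$ of at most $k$ points of the closed unit ball, there are $t\in J$ and $y$ with $|y|\le1$ such that*

(i) $\langle Tx,y\rangle=t\langle x,y\rangle$ *for all* $x\in X$;

(ii) $\langle e,y\rangle\ge2\theta$;

(iii) $|\langle x,y\rangle|\ge\eta$ *for all $x\in X$ with* $\langle x,e\rangle\ge\theta$.

*Proof.* Since $T^ke\ne0$, we have $d>k$. Let $G$ be the compact space of $k$-dimensional subspaces of $\mathbb R^d$. For $U\in G$ and $x\in\mathbb R^d$, let $\rho(U,x)$ be the $(k+1)$-st smallest, counting repetitions, of the numbers

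$$\operatorname{dist}\big(x,(T-t)U\big),\qquad t\in J .$$

As each $T-t$ is invertible, $\rho$ is continuous. By 4.2, $\rho(U,x)>0$ whenever $\langle x,e\rangle\ne0$. By compactness, the numbers

$$\theta=\frac{\min\{\rho(U,e):U\in G\}}{2(k+1)},\qquad \eta=\frac{\min\{\rho(U,x):U\in G,\ |x|\le1,\ \langle x,e\rangle\ge\theta\}}{k+1}$$

are positive. (The second minimum is over a non-empty set, since $\theta<1$.)

Given $X$, choose $U\in G$ containing it. Let $a_0=e$, and let $a_1,\dots,a_h$ be the points $x\in X$ with $\langle x,e\rangle\ge\theta$, so that $0\le h\le k$. For each $j$, at most $k$ values of $t\in J$ give a distance from $a_j$ smaller than $\rho(U,a_j)$. Since $J$ has more than $k(k+1)$ elements, we can fix $t\in J$ such that the subspace $W=(T-t)U$ satisfies

$$\operatorname{dist}(a_j,W)\ge\rho(U,a_j)>0\qquad(j=0,\dots,h).$$

Let $u_j$ be the unit vector in the direction of the orthogonal projection of $a_j$ on $W^\perp$. Take $z$ from 4.1 and put $y=\pm z/(k+1)$, with the sign chosen so that $\langle e,y\rangle\ge0$. Then $|y|\le1$ and $y\in W^\perp$, which gives (i). Moreover,

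$$|\langle a_j,y\rangle|=\operatorname{dist}(a_j,W)\,|\langle u_j,y\rangle|\ge\frac{\rho(U,a_j)}{k+1}.$$

This gives (ii) for $j=0$ and (iii) for $j\ge1$.

4.4. THEOREM. *Let $M=N$ be the closed unit ball of $\mathbb R^{2k+1}$, with coordinates indexed by $-k,\dots,k$, and let*

$$f(\mu,\nu)=\Big|\sum_{i=-k}^{k}\mu_i\nu_i\Big|-\Big|\sum_{i=-k}^{k-1}\mu_i\nu_{i+1}\Big|+\varepsilon(\mu_0-\nu_0).$$

*Then $f$ is continuous and of type $(2,2)$, and $v_k<0<v^k$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $e_{-k},\dots,e_k$ be the standard basis, and let $S$ be the shift given by $Se_i=e_{i+1}$ for $i<k$ and $Se_k=0$. Then

$$f(\mu,\nu)=|\langle\mu,\nu\rangle|-|\langle S\mu,\nu\rangle|+\varepsilon(\mu_0-\nu_0).$$

Resolving the first absolute value shows that $f$ is a maximum of two concave functions of $\mu$. Resolving the second shows that it is a minimum of two convex functions of $\nu$. So $f$ is of type $(2,2)$.

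The last coordinate of $S^kx$ and the first coordinate of $(S^*)^kx$ both equal $x_0$. Hence 4.3 applies, with $e=e_0$, both to $S$ and to its transpose $S^*$. Let $\theta,\eta$ be the constants for $S$ and some $J\subset[2,\infty)$. Let $\theta',\eta'$ be those for $S^*$ and some $J'\subset(0,1/2]$. Take $0<\varepsilon<\min(\eta,\eta'/2)$.

Given $X\subset M$ with at most $k$ points, take $t\in J$ and $y$ from 4.3. For $x\in X$, (i) and (ii) give

$$f(x,y)=(1-t)|\langle x,y\rangle|+\varepsilon(x_0-y_0)\le-|\langle x,y\rangle|+\varepsilon(x_0-2\theta).$$

If $x_0<\theta$, this is at most $-\varepsilon\theta$. Otherwise it is at most $\varepsilon-\eta$, by (iii). Thus

$$v_k\le-\min(\varepsilon\theta,\ \eta-\varepsilon)<0 .$$

Given $Y\subset N$ with at most $k$ points, apply 4.3 to $S^*$ and $Y$, obtaining $t\in J'$ and a point $x\in M$. For $y\in Y$ we have $\langle Sx,y\rangle=\langle x,S^*y\rangle=t\langle x,y\rangle$, and so

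$$f(x,y)\ge\tfrac12|\langle x,y\rangle|+\varepsilon(2\theta'-y_0).$$

If $y_0<\theta'$, this is at least $\varepsilon\theta'$. Otherwise it is at least $\eta'/2-\varepsilon$. Thus

$$v^k\ge\min(\varepsilon\theta',\ \eta'/2-\varepsilon)>0 .$$

4.5. THEOREM. *Let $n$ and $A$ be positive integers, and let $M=N=[-A,A]^n\times[-1,1]^n$. Put $g(u)=\min(1,|u|_\infty)$ and, for $\mu=(u,\xi)$ and $\nu=(u',\xi')$,*

$$f(\mu,\nu)=\|\langle u',\xi\rangle\|-\|\langle u,\xi'\rangle\|+2g(u)-2g(u').$$

*Then $f$ is continuous and of type $(r,r)$ with $r=12n^3A^2$. If $45^k\le(A+1)^n$, then $v_k<0<v^k$.*

*Proof.* Both inner products lie in $[-nA,nA]$. On this interval, with $j$ ranging over integers,

$$\|t\|=\max_{-nA\le j<nA}\Big(\tfrac12-\big|t-j-\tfrac12\big|\Big),\qquad-\|t\|=\max_{-nA\le j\le nA}\big(-|t-j|\big).$$

Also $g(u)$ is the maximum of the $2n$ concave functions $\min(1,\pm u_i)$. Hence $f(\cdot,\nu)$ is a maximum of

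$$2nA\cdot(2nA+1)\cdot2n\le12n^3A^2$$

concave functions. Since $f(\nu,\mu)=-f(\mu,\nu)$, the function $f$ is of type $(r,r)$, and $v^k=-v_k$.

The function $\inf_\nu\max_if(x^i,\nu)$ of $(x^1,\dots,x^k)$ is upper semi-continuous on the compact set $M^k$, so it attains its supremum $v_k$. It therefore suffices, given points $x^i=(u^i,\xi^i)$ for $i=1,\dots,k$, to find $\nu=(u',\xi')$ with $f(x^i,\nu)<0$ for all $i$. Let $I$ be the set of indices with $|u^i|_\infty\ge1/2$.

We first choose $\xi'$. Let it be uniformly distributed in $[-1,1]^n$, and let $i\in I$. Fix all coordinates of $\xi'$ except one at which $u^i$ has absolute value at least $1/2$. Then $\langle u^i,\xi'\rangle$ is uniform on an interval of some length $L\ge1$, and its residue modulo $1$ has density at most $\lceil L\rceil/L\le2$. Consequently

$$\mathbb E\,\ln\frac1{\|\langle u^i,\xi'\rangle\|}\le2\int_0^1\ln\frac1{\|t\|}\,dt=2+2\ln2<\ln 30 .$$

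Summing over $I$, we can fix $\xi'$ so that the numbers $\delta_i=\|\langle u^i,\xi'\rangle\|$, $i\in I$, are positive and

$$\prod_{i\in I}\delta_i^{-1}<30^k .$$

We next choose $u'$. For $i\in I$, divide $\mathbb R/\mathbb Z$ into $Q_i=\lfloor1/\delta_i\rfloor+1$ equal half-open arcs. Each arc is shorter than $\delta_i$. Since $\delta_i\le1/2$, we have $Q_i\le3/(2\delta_i)$, and so

$$\prod_{i\in I}Q_i<45^k\le(A+1)^n .$$

Hence there are distinct points $z,z'\in\{0,\dots,A\}^n$ such that, for every $i\in I$, the residues of $\langle z,\xi^i\rangle$ and $\langle z',\xi^i\rangle$ lie in the same arc of the $i$-th division. Put $u'=z-z'$. Then $u'\in[-A,A]^n$, $g(u')=1$, and $\|\langle u',\xi^i\rangle\|<\delta_i$ for $i\in I$.

For $i\in I$ we now have $f(x^i,\nu)<2g(u^i)-2\le0$. For $i\notin I$ we have $f(x^i,\nu)\le\frac12+1-2<0$.

4.6. COROLLARY. *For $d\ge2$ and $r\ge2$,*

$$K(d,r)\ge\frac d2\qquad\text{and}\qquad K(d,r)\ge\frac d{36}\log_2\frac r{2d^3}.$$

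*If moreover $r\ge d^4$, then $K(d,r)\ge\frac d{152}\log_2r$.*

*Proof.* By 2.4 and 2.5, a continuous function of type $(r,r)$ with $v_k<v^k$, on compact convex sets of dimension at most $d$, shows that $K(d,r)\ge k+1$. This inequality also holds trivially for $k=0$.

Taking $k=\lfloor(d-1)/2\rfloor$ in 4.4 gives the first bound.

For the second we may suppose $r\ge2d^3$. Put

$$n=\lfloor d/2\rfloor,\qquad A=\Big\lfloor\sqrt{r/(2d^3)}\Big\rfloor,\qquad k=\Big\lfloor\frac n6\log_2(A+1)\Big\rfloor .$$

Then $12n^3A^2\le r$ and $45^k\le 2^{6k}\le(A+1)^n$. By 4.5, and since $n\ge d/3$,

$$K(d,r)\ge k+1>\frac n6\log_2(A+1)\ge\frac d{36}\log_2\frac r{2d^3}.$$

Finally, if $r\ge d^4$, then $\log_2(r/(2d^3))\ge\frac14\log_2r-1$. The two bounds together give

$$\frac d{144}\log_2r\le K(d,r)+\frac d{36}\le\frac{19}{18}K(d,r).$$

4.7. REMARK. The logarithm is needed on the line as well. By a theorem of P. Erdős [5], there is a tournament on $F=O(k^24^k)$ vertices in which any $2k$ vertices are all beaten by some other vertex. Let $f(i,j)=1$ if $i$ beats $j$, $f(i,j)=-1$ if $j$ beats $i$, and $f(i,i)=0$. Extend $f$ to $[1,F]^2$ by bilinear interpolation on each unit square. The extension is continuous, antisymmetric and of type $(F,F)$. Any $k$ points lie in unit intervals with at most $2k$ end points, and a vertex beating all of these gives $f=-1$ at the $k$ points. Hence $v_k<0<v^k$. Together with 3.5, this shows that $K(1,r)$ has order $\log r$ for $r\ge2$.

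4.8. REMARK. We do not know whether $K(d,r)\ge c\,d\log r$ holds with an absolute constant $c>0$ for all $d$ and $r$. The function in 4.5 cannot decide this, since its number of pieces grows with the dimension even for $A=1$.
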